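# Polyhedrality and the Basic Constraint Qualification for Convexified DC Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Li derived optimality and duality results for DC programs in $\mathbb R^d$ by convexifying the inequality and equality constraints, assuming the basic constraint qualification (BCQ) for every choice of subgradients. This paper asks which systems satisfy that assumption. At a feasible point where no inequality is active, it holds if and only if a local error bound holds and the feasible set is locally a finite union of polytopes on which the convex components of the equalities are affine. This extends a theorem of Klee from convex bodies to systems of DC equations. With active inequalities, the necessary conditions persist on closed cones of directions that strictly decrease them, but can fail in a full neighborhood. We then characterize the sets that have a qualified description by DC equations. For arbitrary DC systems, we show that BCQ at a generic feasible point forces the feasible set to be locally affine. Finally, for equality constraints in dimension at least two, we determine when BCQ can be dropped from the Wolfe and Mond-Weir type duality theorem.

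**Keywords:** DC programming; basic constraint qualification; polyhedral sets; error bounds; zero duality gap

## 1. Introduction

Differences of convex (DC) functions model a large part of nonconvex optimization. A basic way to handle them is to replace the subtracted function by an affine minorant; see [2]. For a DC inequality, this produces a convex inner approximation of the feasible set, and a Slater type condition then leads to stationarity results [3]. A DC equality is first split into two inequalities, as in the convex–concave procedure [4]. Xu and Li [1] convexified both kinds of constraints in this way. They obtained a multiplier rule and zero duality gap properties [1, Theorems 2 and 3], assuming that the basic constraint qualification (BCQ) holds for the convexified system for every choice of subgradients. For DC programs with convex constraints, BCQ had been used in [5].

A convexified equality never satisfies the Slater condition, so the usual way of verifying BCQ is unavailable. This raises the question studied here: *which DC systems satisfy the assumption of Xu and Li?* The assumption looks mild, since it compares cones at a single point. For convex inequalities, BCQ places no restriction on the shape of a closed convex feasible set.

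For equalities the situation is quite different. We prove that, at a point where no inequality is active, the assumption is equivalent to two properties together: a local error bound, and a finite decomposition of the nearby feasible set into polytopes on which the data are affine (Theorem 2). Thus a first-order condition at one point determines the structure of a whole neighborhood, and it holds at all nearby feasible points as well. The necessity part is proved for mixed systems, along directions that strictly decrease the active inequalities (Theorem 1). We also obtain two results that do not depend on the chosen description of the feasible set (Theorems 3 and 4). Lastly, we show how far the duality theorem for equality constraints survives without BCQ (Theorem 5).

The closest work on constraint qualifications is due to Dolgopolik. He gave Mangasarian–Fromovitz type conditions that place the linearized cones of the convexified systems inside the contingent cone [6], or that imply metric regularity [7]. Those conditions are sufficient ones and allow curved feasible sets, whereas we characterize a qualification exactly. On the geometric side, Klee [8] proved that a compact convex set is a polytope if all its cones of feasible directions are closed; see also Mirkil [9]. This is the special case of Theorem 2 in which both sides of the equation are the same support function. In our setting the feasible set is nonconvex, the functions are not homogeneous, and the subdifferentials need not be polytopes. The proof uses Frenet frames of convergent sequences and their associated simplices, as in Cabrer and Mundici [10], together with the iterated faces that underlie Nesterov's lexicographic derivatives [11]. To our knowledge, the characterization is new.

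Section 2 fixes the notation. Section 3 proves the local characterization and gives examples on its limits. Section 4 studies the feasible sets that admit BCQ, and Section 5 treats duality.

## 2. Preliminaries

We write $B_\delta(x)$ for a closed ball in $\mathbb R^d$ and $\operatorname{cone}A$ for the smallest convex cone containing $A\cup\{0\}$. The polar cone, orthogonal complement and relative interior of $A$ are $A^\circ$, $A^\perp$ and $\operatorname{ri}A$. For a convex set $A$ and $x\in A$, the normal cone is $N(A,x)=(A-x)^\circ$. Standard convex analysis is used as in [12]. In particular, $\operatorname{ri}(\operatorname{cl}A)=\operatorname{ri}A$ for convex $A$. For a finite convex function $\theta$, the directional derivative $\theta'(x;\cdot)$ is the support function of $\partial\theta(x)$, and $\theta'(\cdot\,;u)$ is upper semicontinuous.

We also use Hoffman's bound [13] in the following form. If $r\ge0$ is a maximum of finitely many affine functions on a polytope $S$ and has a zero in $S$, then there is $\kappa>0$ such that $\operatorname{dist}(x,S\cap r^{-1}(0))\le\kappa r(x)$ for all $x\in S$.

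Let $I$ and $I_0$ be disjoint finite index sets, and let $\varphi,\psi,f_i,g_i:\mathbb R^d\to\mathbb R$ be convex. Put $h_i:=f_i-g_i$ and consider

$$\text{(DC)}\qquad \inf\ \varphi(x)-\psi(x)\quad\text{s.t.}\quad h_i(x)\le0,\ i\in I,\qquad h_i(x)=0,\ i\in I_0 .$$

Its feasible set is $\Omega$. We set $I(x):=\{i\in I:h_i(x)=0\}$ and $\rho(x):=\sum_{i\in I_0}|h_i(x)|$.

Fix $\bar x\in\Omega$ and abbreviate $A_i:=\partial f_i(\bar x)$ and $B_i:=\partial g_i(\bar x)$. For
$$z=(\beta,\gamma)\in Z(\bar x):=\prod_{i\in I\cup I_0}B_i\times\prod_{i\in I_0}A_i,$$
define
$$\begin{aligned}
c_i(x)&:=f_i(x)-g_i(\bar x)-\langle\beta_i,x-\bar x\rangle, && i\in I\cup I_0,\\
\tilde c_i(x)&:=g_i(x)-f_i(\bar x)-\langle\gamma_i,x-\bar x\rangle, && i\in I_0 .
\end{aligned}$$
Let $\Omega_z$ be the set on which all these functions are nonpositive. By the Young equality, this is the set $\Omega_{(\beta,\gamma)}$ of [1]. We have $c_i\ge h_i$ and $\tilde c_i\ge-h_i$, with equality at $\bar x$. Hence $\bar x\in\Omega_z\subseteq\Omega$. Put
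$$K_z:=\operatorname{cone}\Big(\bigcup_{i\in I(\bar x)\cup I_0}(A_i-\beta_i)\ \cup\ \bigcup_{i\in I_0}(B_i-\gamma_i)\Big).$$

**Definition 1.** *The set $\Omega_z$ satisfies BCQ at $\bar x$ if $N(\Omega_z,\bar x)\subseteq K_z$. We say that the full BCQ holds at $\bar x$ if this is true for every $z\in Z(\bar x)$.*

The full BCQ is the assumption of [1, Theorems 2 and 3]. The inclusion $K_z\subseteq N(\Omega_z,\bar x)$ always holds. Therefore BCQ is equivalent to the closedness of $K_z$ together with the Abadie condition
$$K_z^\circ=\operatorname{cl}\operatorname{cone}(\Omega_z-\bar x).\tag{1}$$

**Definition 2.** *A convex set $S\subseteq\Omega$ is flat if $f_i$ and $g_i$ are affine on $S$ for all $i\in I_0$. A set is polyhedral at a point if it coincides, near that point, with a finite union of polytopes.*

**Lemma 1.** *Let $z\in Z(\bar x)$.*

(i) *For $x\in\Omega_z$ and $i\in I_0$, we have $f_i(x)=f_i(\bar x)+\langle\gamma_i,x-\bar x\rangle$ and $g_i(x)=g_i(\bar x)+\langle\beta_i,x-\bar x\rangle$. In particular, $\Omega_z$ is flat.*

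(ii) *Put $C:=\sum_{i\in I_0}(A_i+B_i)$, $\zeta_z:=\sum_{i\in I_0}(\gamma_i+\beta_i)$ and $L_z:=\operatorname{span}\{\gamma_i-\beta_i:i\in I_0\}$. Then*
$$K_z=L_z+\operatorname{cone}(C-\zeta_z)+\sum_{i\in I(\bar x)}\operatorname{cone}(A_i-\beta_i).\tag{2}$$

**Proof.** (i) The sum $c_i+\tilde c_i$ equals
$$[f_i(x)-f_i(\bar x)-\langle\gamma_i,x-\bar x\rangle]+[g_i(x)-g_i(\bar x)-\langle\beta_i,x-\bar x\rangle].$$
Both brackets are nonnegative, so both vanish on $\Omega_z$.

(ii) For $i\in I_0$, we have $\gamma_i-\beta_i\in A_i-\beta_i$ and $\beta_i-\gamma_i\in B_i-\gamma_i$. Thus $L_z\subseteq K_z$. Modulo $L_z$, these two sets may be replaced by $A_i-\gamma_i$ and $B_i-\beta_i$. Finally, for convex sets containing the origin, the sum of their cones is the cone of their sum. $\square$

## 3. Polyhedrality under the Full BCQ

Lemma 1 provides flat subsets of $\Omega$. However, there are usually infinitely many of them, and it is not clear that they are polyhedral or that they cover $\Omega$ near $\bar x$. We first construct flat simplices along prescribed frames and then reduce to finitely many by compactness.

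In the next two lemmas we normalize the data so that $\bar x=0$ and $f_i(0)=g_i(0)=0$ for $i\in I_0$.

A *frame* is an orthonormal tuple $(u_1,\dots,u_s)$. Put $V_j:=\operatorname{span}\{u_1,\dots,u_j\}$ and $V_0:=\{0\}$. For a nonempty compact convex set $A$, define
$$A^0:=A,\qquad A^j:=\operatorname{argmax}\{\langle a,u_j\rangle:a\in A^{j-1}\}.$$
Then $(A+B)^j=A^j+B^j$. All elements of $A^j$ define the same linear form on $V_j$, and every element of $A$ defining this form belongs to $A^j$.

We call the frame *balanced* if $A_i^s-B_i^s\subseteq V_s^\perp$ for all $i\in I_0$. The empty frame is balanced, and so is every initial segment of a balanced frame.

**Lemma 2.** *Suppose that the full BCQ holds at $0$. Let $(u_1,\dots,u_s)$ be a balanced frame with $s\ge1$ and $h_i'(0;u_1)<0$ for all $i\in I(0)$. Then there are points*
$$p_j\in V_{j-1}+(0,\infty)u_j,\qquad j=1,\dots,s,$$
*such that $S:=\operatorname{conv}\{0,p_1,\dots,p_s\}$ is flat. Moreover, $f_i=\langle a,\cdot\rangle$ and $g_i=\langle b,\cdot\rangle$ on $S$ for all $i\in I_0$, $a\in A_i^s$ and $b\in B_i^s$.*

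**Proof.** Fix $\beta_i\in B_i^1$ for each $i\in I$. Then
$$\langle a-\beta_i,u_1\rangle\le h_i'(0;u_1)<0\qquad\text{for all }i\in I(0),\ a\in A_i.\tag{3}$$
Let $Z^j$ consist of the $z\in Z(0)$ that have these components for $i\in I$ and satisfy $\gamma_i\in A_i^j$, $\beta_i\in B_i^j$ for $i\in I_0$. The sets $Z^j$ decrease with $j$, and $\Omega_z\cap V_j$ is the same for all $z\in Z^j$. We construct the points inductively so that $p_1,\dots,p_j\in\Omega_z$ for all $z\in Z^j$. The conclusion then follows from Lemma 1(i).

Suppose that $p_1,\dots,p_{j-1}$ are given, and let $p$ be their sum, with $p=0$ if $j=1$. Since $C^j=\sum_{i\in I_0}(A_i^j+B_i^j)$, we can choose $z\in Z^j$ with $\zeta_z\in\operatorname{ri}C^j$. Put
$$M:=L_z+\operatorname{span}(C^j-\zeta_z).$$
By (2) and the choice of $\zeta_z$, we have $M\subseteq K_z$. Since the frame is balanced, $M\subseteq V_j^\perp$.

Step 1. Every $w\in K_z$ satisfies $\langle w,p_l\rangle\le0$ for $l<j$, because $p_l\in\Omega_z$. Hence $\langle w,p\rangle\le0$. We claim that
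$$w\in K_z,\quad\langle w,p\rangle=0,\quad\langle w,u_j\rangle\ge0\quad\Longrightarrow\quad w\in M.\tag{4}$$
Such a $w$ is orthogonal to each $p_l$ with $l<j$, and hence to $V_{j-1}$. In particular, $\langle w,u_1\rangle\ge0$, both for $j=1$ and for $j>1$. By (2),
$$w=\ell+t(\xi-\zeta_z)+\sum_{i\in I(0)}t_i(a_i-\beta_i),$$
where $\ell\in L_z$, $\xi\in C$, $a_i\in A_i$ and $t,t_i\ge0$. We have $\langle\ell,u_1\rangle=0$ and $\langle\xi-\zeta_z,u_1\rangle\le0$, so (3) forces all $t_i$ to vanish. If $t=0$, then $w\in M$. If $t>0$, then $\xi-\zeta_z\in V_{j-1}^\perp$, which gives $\xi\in C^{j-1}$. The inequality $\langle\xi-\zeta_z,u_j\rangle\ge0$ now gives $\xi\in C^j$. This proves (4).

Step 2. By BCQ, $K_z$ is closed. Hence
$$\Sigma:=\{w\in K_z\cap M^\perp:\|w\|=1\}$$
is compact, possibly empty. By (4), $\langle w,p\rangle$ is negative on the compact subset of $\Sigma$ where $\langle w,u_j\rangle\ge0$. So there is $\varepsilon>0$ such that $\langle w,p\rangle\le-2\varepsilon$ on this subset. Put $q:=p+\varepsilon u_j$. Then $\langle w,q\rangle<0$ on this subset, and also on the rest of $\Sigma$, where $\langle w,u_j\rangle<0$.

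Now $K_z=M+(K_z\cap M^\perp)$ and $q\in V_j\subseteq M^\perp$. By the compactness of $\Sigma$, the cone $K_z^\circ$ contains a neighborhood of $q$ in $M^\perp$. Since $K_z^\circ\subseteq M^\perp$, condition (1) yields
$$q\in\operatorname{ri}K_z^\circ=\operatorname{ri}(\operatorname{cl}\operatorname{cone}\Omega_z)\subseteq\operatorname{cone}\Omega_z.$$
Thus some positive multiple $p_j$ of $q$ lies in $\Omega_z\cap V_j$. This completes the induction. $\square$

The next lemma describes a convex function just outside such a simplex.

**Lemma 3.** *Let $\theta:\mathbb R^d\to\mathbb R$ be convex and $A:=\partial\theta(0)$. Let $(u_1,\dots,u_{s+1})$ be a frame with $s\ge0$, and let $a\in A^{s+1}$. Suppose that $p_1,\dots,p_s$ is a basis of $V_s$ and that $\theta=\langle a,\cdot\rangle$ on $S:=\operatorname{conv}\{0,p_1,\dots,p_s\}$. Let $t_\nu$ and $\tau_{\nu,j}$ be nets of positive numbers tending to $0$, with $t_\nu/\tau_{\nu,j}\to0$ for $j\le s$. Put $w_\nu:=\sum_{j\le s}\tau_{\nu,j}p_j$. Then*
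$$\theta(w_\nu+t_\nu u_{s+1})=\langle a,w_\nu+t_\nu u_{s+1}\rangle+o(t_\nu).$$

**Proof.** Put $u:=u_{s+1}$ and $\tilde\theta:=\theta-\langle a,\cdot\rangle$. This function is nonnegative and vanishes on $S$. Let $\bar p$ be the barycenter of $S$, and take $\xi\in\partial\theta(\bar p)$.

Since $\bar p\in\operatorname{ri}S$, the vectors $\xi$ and $a$ agree on $V_s$. Hence $\theta(\bar p)=\langle\xi,\bar p\rangle$, and the subgradient inequality becomes $\theta\ge\langle\xi,\cdot\rangle$. It follows that $\xi\in A$, and therefore $\xi\in A^s$. Consequently $\langle\xi,u\rangle\le\langle a,u\rangle$. As $\xi$ was arbitrary, $\tilde\theta'(\bar p;u)\le0$.

Given $\eta>0$, choose $\tau>0$ with $\tilde\theta(\bar p+\tau u)\le\eta\tau$, and put $\sigma_\nu:=t_\nu/\tau$. Since $\sigma_\nu=o(\tau_{\nu,j})$ for each $j$, the point
$$w'_\nu:=\frac{w_\nu-\sigma_\nu\bar p}{1-\sigma_\nu}$$
eventually lies in $S$. We have $w_\nu+t_\nu u=\sigma_\nu(\bar p+\tau u)+(1-\sigma_\nu)w'_\nu$. Convexity gives $0\le\tilde\theta(w_\nu+t_\nu u)\le\eta t_\nu$ eventually. $\square$

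**Theorem 1.** *Suppose that the full BCQ holds at $\bar x\in\Omega$. Let $D$ be a closed cone, not necessarily convex, such that*
$$h_i'(\bar x;u)<0\qquad\text{for all }i\in I(\bar x),\ u\in D\setminus\{0\}.$$
*Then there exist $\delta,\kappa>0$ and finitely many flat simplices $S_1,\dots,S_N$, each having $\bar x$ as a vertex, such that*
$$\operatorname{dist}(x,S_1\cup\dots\cup S_N)\le\kappa\rho(x)\qquad\text{for all }x\in(\bar x+D)\cap B_\delta(\bar x).\tag{5}$$
*In particular, these simplices cover $\Omega\cap(\bar x+D)\cap B_\delta(\bar x)$.*

**Proof.** We use the normalization above and suppose that the conclusion is false.

Step 1. Consider the pairs $\nu=(\mathcal F,k)$, where $k\in\mathbb N$ and $\mathcal F$ is a finite family of flat simplices with vertex $0$ that includes $\{0\}$. They form a directed set under inclusion and the usual order. For each $\nu$, choose $x_\nu\in D\cap B_{1/k}(0)$ with $\operatorname{dist}(x_\nu,\bigcup\mathcal F)>k\rho(x_\nu)$. Then $0\ne x_\nu\to0$. Moreover, for every flat simplex $S$ with vertex $0$ and every $k$,
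$$\operatorname{dist}(x_\nu,S)>k\rho(x_\nu)\quad\text{eventually}.\tag{6}$$
These properties pass to subnets.

Step 2. We construct a frame recursively. Given $u_1,\dots,u_j$, let $y_\nu$ be the projection of $x_\nu$ onto $V_j^\perp$. If $y_\nu=0$ along a subnet, pass to that subnet and stop. Otherwise, pass to a subnet along which $y_\nu/\|y_\nu\|$ converges, and call the limit $u_{j+1}$. Then $\langle x_\nu,u_{j+1}\rangle=(1+o(1))\|y_\nu\|$, and the next projection is $o(\|y_\nu\|)$.

The process stops with a frame of length $r$, where $1\le r\le d$. Along the final subnet,
$$x_\nu=\sum_{j=1}^r t_{\nu,j}u_j,\qquad 0<t_{\nu,j}\to0,\qquad t_{\nu,j+1}/t_{\nu,j}\to0\quad(j<r).$$
Also $u_1\in D$, because $D$ is a closed cone.

Let $s\in\{0,\dots,r\}$ be maximal such that $(u_1,\dots,u_s)$ is balanced. Let $S$ be the simplex from Lemma 2, or $S=\{0\}$ if $s=0$. Put $w_\nu:=\sum_{j\le s}t_{\nu,j}u_j$ and write $w_\nu=\sum_{j\le s}\tau_{\nu,j}p_j$. The change of basis is triangular, so
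$$\tau_{\nu,j}=(1+o(1))\,t_{\nu,j}/\langle p_j,u_j\rangle.$$
Hence $w_\nu\in S$ eventually. If $s=r$, then $x_\nu=w_\nu$, which contradicts (6).

Step 3. Suppose that $s<r$, and write $t_\nu:=t_{\nu,s+1}$ and $u:=u_{s+1}$. Then $x_\nu=w_\nu+t_\nu u+o(t_\nu)$, so $\operatorname{dist}(x_\nu,S)\le2t_\nu$ eventually.

By the maximality of $s$, there are $i\in I_0$, $a\in A_i^{s+1}$ and $b\in B_i^{s+1}$ such that $a-b\in V_s^\perp$ and $\langle a-b,u\rangle\ne0$. Apply Lemma 3 to $f_i$ and to $g_i$. Together with their local Lipschitz continuity, this gives
$$h_i(x_\nu)=\langle a-b,w_\nu+t_\nu u\rangle+o(t_\nu)=t_\nu\langle a-b,u\rangle+o(t_\nu).$$
Therefore $\rho(x_\nu)\ge\frac12|\langle a-b,u\rangle|\,t_\nu$ eventually. This contradicts (6) for $k\ge4/|\langle a-b,u\rangle|$. $\square$

When no inequality is active, we may take $D=\mathbb R^d$, and the necessary conditions become sufficient. For $y\in\Omega$ and $z\in Z(y)$, put $r_z:=\sum_{i\in I_0}\max\{c_i,\tilde c_i\}$, where the convexification is taken at $y$.

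**Theorem 2.** *Let $\bar x\in\Omega$ and $I(\bar x)=\emptyset$. The following statements are equivalent.*

(i) *The full BCQ holds at $\bar x$.*

(ii) *Near $\bar x$, the set $\Omega$ coincides with a finite union of flat polytopes, and there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa\rho(x)$ for all $x$ near $\bar x$.*

(iii) *For every $y\in\Omega$ near $\bar x$ and every $z\in Z(y)$, there is $\kappa_{y,z}>0$ such that $\operatorname{dist}(x,\Omega_z)\le\kappa_{y,z}r_z(x)$ for all $x$ near $y$.*

(iv) *The full BCQ holds at every $y\in\Omega$ near $\bar x$.*

**Proof.** The implication (i)$\Rightarrow$(ii) is Theorem 1 with $D=\mathbb R^d$, and (iv)$\Rightarrow$(i) is trivial.

(ii)$\Rightarrow$(iii). Choose an open neighborhood $U$ of $\bar x$ on which both parts of (ii) hold and all inequalities are strict. Let $y\in\Omega\cap U$ and $z\in Z(y)$. We have $r_z\ge\rho\ge0$ and $r_z(y)=0$. Since $c_i(y)<0$ for $i\in I$, the set $\Omega_z$ coincides near $y$ with $R:=r_z^{-1}(0)$.

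On each flat polytope, $r_z$ is a maximum of finitely many affine functions. Hoffman's bound gives $\kappa'>0$ such that $\operatorname{dist}(\cdot,R)\le\kappa'r_z$ on each of the finitely many polytopes in (ii) that contain $y$.

For $x$ near $y$, let $x'$ be a nearest point of $\Omega$. Since $\|x'-y\|\le2\|x-y\|$, the point $x'$ lies in one of these polytopes. If $\Lambda$ is a Lipschitz constant of $r_z$ near $y$, then
$$\operatorname{dist}(x,R)\le\|x-x'\|+\kappa'\big(r_z(x)+\Lambda\|x-x'\|\big)\le\big((1+\kappa'\Lambda)\kappa+\kappa'\big)r_z(x).$$
For $x$ sufficiently close to $y$, the left side equals $\operatorname{dist}(x,\Omega_z)$.

(iii)$\Rightarrow$(iv). Let $v\in N(\Omega_z,y)$. For $x$ near $y$,
$$\langle v,x-y\rangle\le\|v\|\operatorname{dist}(x,\Omega_z)\le\|v\|\kappa_{y,z}r_z(x).$$
Since $r_z$ is convex and $r_z(y)=0$, it follows that $v\in\|v\|\kappa_{y,z}\,\partial r_z(y)$. The sum and maximum rules give $\partial r_z(y)\subseteq K_z$, with $K_z$ formed at $y$. $\square$

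**Corollary 1.** *Let $I=\emptyset$ and $\bar x=0$, and let $f_i,g_i$ be the support functions of nonempty compact convex sets $A_i,B_i$. Then all the cones $K_z$ are closed if and only if the following two properties hold: $\Omega$ is a finite union of polyhedral cones on which all $f_i,g_i$ are linear, and $\operatorname{dist}(\cdot,\Omega)\le\kappa\rho$ on $\mathbb R^d$ for some $\kappa>0$.*

**Proof.** Here $\Omega_z=K_z^\circ$, so (1) always holds. Apply Theorems 1 and 2 and use positive homogeneity. $\square$

**Remark 1.** For one equation with both sets equal to $A$, we have $\Omega=\mathbb R^d$ and $K_z=\operatorname{cone}(A-\frac12(\beta+\gamma))$. Corollary 1 then reduces to Klee's theorem [8]: $A$ is a polytope if and only if $\operatorname{cone}(A-a)$ is closed for every $a\in A$. For the equation $\operatorname{dist}(x,Q)=0$ with $Q$ closed and convex, condition (1) for all $z$ is the polyhedricity of $Q$ at $\bar x$; see [14].

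The first example shows that Theorem 2 is not confined to polyhedral data. The other two show that the assumptions cannot simply be weakened.

**Example 1.** In $\mathbb R^2$, consider $f=g$ with $f(x)=\|x\|$ and $g(x)=(4x_1^2+x_2^2/4)^{1/2}$. The set $\Omega=\{x:x_2=\pm2x_1\}$ consists of four rays on which $f$ and $g$ are linear. For $x\ne0$,
$$|f(x)-g(x)|=\frac{3|x_2-2x_1||x_2+2x_1|}{4(f(x)+g(x))}\ge\frac14\operatorname{dist}(x,\Omega).$$
So the full BCQ holds at $0$, although the subdifferentials are a disc and an ellipse. On the other hand, the equation $x^2=0$ in $\mathbb R$ violates BCQ, so the error bound cannot be omitted from (ii).

**Example 2.** In $\mathbb R^3$, let $f(x)=(x_1^2+x_2^2)^{1/2}$ and $g(x)=x_3$. At $0$, the error bound holds and (1) holds for every $z$. If $\gamma$ is in the relative interior of the disc $\partial f(0)$, then $K_z=\mathbb R^3$ and BCQ holds. Nevertheless, $\Omega$ is a circular cone. Thus BCQ cannot be replaced by the Abadie condition, and "every $z$" cannot be replaced by "almost every $z$".

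**Example 3.** In $\mathbb R^2$, consider the system $-x_2\le0$, $f(x)=0$, where both subtracted functions are zero and
$$f(x):=\sum_{k\in\mathbb Z\setminus\{0\}}2^{-|k|}\max\{0,\ 2x_1/k-1/k^2-x_2\}.$$
The set $\Omega$ is the intersection of the half-planes above the tangents to the parabola $x_2=x_1^2$ at $x_1=1/k$. It meets the line $x_2=0$ only at the origin.

Near any other feasible point, only finitely many terms of $f$ are nonzero, so the full BCQ holds there. At the origin, every term vanishes locally and the Lipschitz constants are summable, so $\partial f(0)=\{0\}$. Hence $\Omega_z=\Omega$ and $N(\Omega,0)=\mathbb R_+(0,-1)=K_z$.

The full BCQ therefore holds at every feasible point, while infinitely many edges of $\Omega$ accumulate at $0$. The restriction to $D$ in Theorem 1 is thus needed even for one affine inequality.

**Remark 2.** Finite dimension is also essential. In $\ell_2$, let $E:=\{x:\sum_kk^2x_k^2\le1\}$, $f:=\operatorname{dist}(\cdot,E)^2$ and $g:=0$. Since $N(E,0)=\{0\}$, the full BCQ holds at $0$. Yet $\Omega=E$ has extreme points accumulating at $0$, and there is no local error bound.

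## 4. Feasible Sets Admitting BCQ

BCQ depends on the functions used to describe $\Omega$, so one might hope to obtain it by reformulating the constraints. For systems of equations, the next theorem says exactly when this is possible.

**Theorem 3.** *A nonempty closed set $\Omega\subseteq\mathbb R^d$ is the solution set of finitely many DC equations satisfying the full BCQ at every feasible point if and only if it is polyhedral at each of its points. In that case, one equation suffices.*

**Proof.** Necessity follows from Theorem 2. For the converse, we adapt the gluing argument of Hartman [15]. Let $h$ be the distance to $\Omega$ in the maximum norm, and put $Q_k:=[-k,k]^d$.

By compactness, $\Omega$ meets each cube in a finite union of polytopes. Hence, on $Q_k$, the function $h$ is the minimum of finitely many finite polyhedral convex functions $\theta_l$. The identity
$$\min_l\theta_l=\sum_l\theta_l-\max_l\sum_{l'\ne l}\theta_{l'}$$
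gives $h=a_k-b_k$ on $Q_k$, where $a_k,b_k$ are finite polyhedral convex functions on $\mathbb R^d$. Define
$$g(x):=b_3(x)+\sum_{k\ge2}\max\big\{0,\ b_{k+2}(x)+M_k\big(\|x\|_\infty-k+\tfrac12\big)\big\}.$$
Choose $M_k>0$ so large that the second argument of the maximum is negative on $Q_{k-1}$ and positive on the shell $k\le\|x\|_\infty\le k+1$. The sum is locally finite, so $g$ is convex and locally polyhedral.

Near a point of the $k$th shell, $f:=h+g$ equals $a_{k+2}$ plus a polyhedral convex function. Near a point of $Q_2$, the same is true with $a_3$. Thus $f$ is locally polyhedral and locally convex, and hence convex. We have $\Omega=\{f=g\}$. Every convexified system is locally a finite system of affine inequalities, so BCQ follows from the Farkas lemma. $\square$

Example 3 shows that inequalities enlarge this class of sets. They still cannot accommodate a curved manifold, even if BCQ is required for only one choice of subgradients.

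**Theorem 4.** *For every DC system with $\Omega\ne\emptyset$, there is a dense $G_\delta$ subset $G$ of $\Omega$ with the following property. If $\bar x\in G$ and (1) holds for at least one $z\in Z(\bar x)$, then $\Omega$ coincides near $\bar x$ with an affine subspace.*

**Proof.** Step 1. Consider the functions $f_i'(\cdot\,;u)$ and $g_i'(\cdot\,;u)$ for $u\in\mathbb Q^d$, and the characteristic functions of the closed sets $\{h_i=0\}$. These are countably many upper semicontinuous functions on the complete metric space $\Omega$. By the classical Baire category argument (cf. [16]), their restrictions to $\Omega$ are all continuous at each point of a dense $G_\delta$ set $G$.

Fix $\bar x\in G$. Then $I(x)=I(\bar x)$ for all $x\in\Omega$ near $\bar x$. Directional derivatives are Lipschitz in the direction, uniformly near $\bar x$. So $f_i'$ and $g_i'$ are jointly continuous on $\Omega\times\mathbb R^d$ at every point $(\bar x,u)$.

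Step 2. Put
$$W:=\Big(\bigcup_{i\in I(\bar x)\cup I_0}(A_i-B_i)\Big)^\perp.$$
Let $x_k\ne y_k$ be points of $\Omega$ tending to $\bar x$. Put $t_k:=\|y_k-x_k\|$, and suppose that $u_k:=(y_k-x_k)/t_k\to u$. We claim that $u\in W$.

For $i\in I(\bar x)\cup I_0$ and large $k$, we have $f_i=g_i$ at both $x_k$ and $y_k$. Hence
$$f_i'(x_k;u_k)\le\frac{f_i(y_k)-f_i(x_k)}{t_k}=\frac{g_i(y_k)-g_i(x_k)}{t_k}\le-g_i'(y_k;-u_k).$$
In the limit, $\max_{a\in A_i}\langle a,u\rangle\le\min_{b\in B_i}\langle b,u\rangle$. Interchanging $f_i$ and $g_i$ proves the claim.

Step 3. Applying the claim along segments issuing from $\bar x$ gives $\Omega_z-\bar x\subseteq W$. By definition, $K_z\subseteq W^\perp$. Therefore (1) yields
$$W\subseteq K_z^\circ=\operatorname{cl}\operatorname{cone}(\Omega_z-\bar x)\subseteq W.$$
A dense convex subset of $W$ equals $W$, so $\operatorname{cone}(\Omega_z-\bar x)=W$. Thus $\Omega_z$ contains a neighborhood of $\bar x$ in $\bar x+W$.

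Suppose that points $y_k\in\Omega\setminus(\bar x+W)$ tend to $\bar x$. Their projections $x_k$ onto $\bar x+W$ lie in $\Omega$ for large $k$. After passing to a subsequence, Step 2 produces a unit vector in $W\cap W^\perp$, which is impossible. Hence $\Omega=\bar x+W$ near $\bar x$. $\square$

**Remark 3.** Let $\Omega$ be a sphere of positive dimension, or the set of orthogonal matrices of a given order at least two. By Theorem 4, for any description of $\Omega$ by DC inequalities and equalities, there is a dense $G_\delta$ set of feasible points at which BCQ fails for every $z$.

## 5. Wolfe and Mond-Weir Type Dualities without BCQ

The preceding results restrict the scope of [1, Theorem 3]. We now show that its conclusion holds much more widely. Throughout this section, $I=\emptyset$.

As in [1], assume that for every $\alpha\in\operatorname{dom}\psi^*$, the problem
$$(\mathrm P_\alpha)\qquad v_\alpha:=\inf_{x\in\Omega}F_\alpha(x),\qquad F_\alpha:=\varphi-\langle\alpha,\cdot\rangle,$$
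has a solution $\bar x_\alpha$. Choose $z_\alpha\in Z(\bar x_\alpha)$. With the corresponding functions $c_i$ and $\tilde c_i$, put
$$\mathcal L_\alpha(y,\lambda,\mu):=F_\alpha(y)+\sum_{i\in I_0}\big(\lambda_ic_i(y)+\mu_i\tilde c_i(y)\big).$$
A triple $(y,\lambda,\mu)$ is *Wolfe feasible* if $\lambda,\mu\ge0$ and $0\in\partial_y\mathcal L_\alpha(y,\lambda,\mu)$. It is *Mond-Weir feasible* if, in addition, the displayed sum is nonnegative.

Let $v_\alpha^{W}$ be the supremum of $\mathcal L_\alpha$ over Wolfe feasible triples. Let $v_\alpha^{MW}$ be the supremum of $F_\alpha(y)$ over Mond-Weir feasible triples. We use $\sup\emptyset=-\infty$. The dual values of [1] are
$$v(\mathrm{WD})=\inf_{\alpha\in\operatorname{dom}\psi^*}\{\psi^*(\alpha)+v_\alpha^W\},\qquad v(\mathrm{MWD})=\inf_{\alpha\in\operatorname{dom}\psi^*}\{\psi^*(\alpha)+v_\alpha^{MW}\}.$$

**Theorem 5.** *Let $d\ge2$ and fix $\psi$. The following statements are equivalent.*

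(i) *The set $\operatorname{dom}\psi^*$ is open.*

(ii) *The equalities $v(\mathrm{MWD})=v(\mathrm{WD})=v(\mathrm{DC})$ hold for every $\varphi$, every system of DC equations for which all $(\mathrm P_\alpha)$ are solvable, and every choice of $\bar x_\alpha$ and $z_\alpha$.*

**Proof.** (i)$\Rightarrow$(ii). We use the standard quadratic penalty argument. Since $\psi=\psi^{**}$, we have $v(\mathrm{DC})=\inf_\alpha\{\psi^*(\alpha)+v_\alpha\}$. Fix $\alpha\in\operatorname{dom}\psi^*$. Each Wolfe feasible triple satisfies
$$\mathcal L_\alpha(y,\lambda,\mu)\le\mathcal L_\alpha(\bar x_\alpha,\lambda,\mu)=v_\alpha,$$
so $v_\alpha^{MW}\le v_\alpha^W\le v_\alpha$. It remains to prove $v_\alpha^{MW}\ge v_\alpha$.

For small $\varepsilon>0$ and each coordinate vector $e_l$, the problems $(\mathrm P_{\alpha\pm\varepsilon e_l})$ are solvable. Thus $F_\alpha-\varepsilon\|\cdot\|_\infty$ is bounded below on $\Omega$. The minimizers of $F_\alpha$ on $\Omega_{z_\alpha}$ therefore form a bounded set, and the minimum is $v_\alpha$. Choose a closed ball containing this set in its interior. Let $y_k$ minimize
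$$F_\alpha+\frac k2\sum_{i\in I_0}\big((c_i^+)^2+(\tilde c_i^+)^2\big)$$
over the ball, where $t^+:=\max\{t,0\}$.

The minimum is at most $v_\alpha$, so every cluster point of $(y_k)$ minimizes $F_\alpha$ on $\Omega_{z_\alpha}$. Hence $F_\alpha(y_k)\to v_\alpha$, and $y_k$ is interior to the ball for large $k$. By the Fermat rule and the chain rule, $y_k$ is then Mond-Weir feasible with the multipliers $\lambda_i=kc_i^+(y_k)$ and $\mu_i=k\tilde c_i^+(y_k)$. Thus $v_\alpha^{MW}\ge v_\alpha$.

(ii)$\Rightarrow$(i). Suppose that $\alpha_0\in\operatorname{dom}\psi^*$ is not an interior point. Choose a unit vector $e$ with $\langle\alpha-\alpha_0,e\rangle\le0$ for all $\alpha\in\operatorname{dom}\psi^*$, and a unit vector $e'\perp e$. Consider the single equation $\|x\|=\langle e,x\rangle$, and put $\varphi:=\langle\alpha_0+e',\cdot\rangle$.

Then $\Omega=\mathbb R_+e$, and $0$ solves every $(\mathrm P_\alpha)$. Hence $v(\mathrm{DC})=\inf\psi^*=-\psi(0)$. Choose $\bar x_\alpha=0$ and $\beta=\gamma=e$. Wolfe feasibility for $\alpha_0$ requires $\lambda e-e'\in\lambda\,\partial\|\cdot\|(y)$. This is impossible because $\|\lambda e-e'\|>\lambda$. Therefore $v(\mathrm{WD})=-\infty$, and (ii) fails. $\square$

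**Remark 4.** Adding $\frac12\|x\|^2$ to both $\varphi$ and $\psi$ leaves (DC) unchanged. It makes $\operatorname{dom}\psi^*=\mathbb R^d$ and, if $\Omega\ne\emptyset$, makes every $(\mathrm P_\alpha)$ solvable. So every feasible DC program with equality constraints has Wolfe and Mond-Weir type duals with zero gap, although the inner suprema need not be attained. The implication (i)$\Rightarrow$(ii) extends to $I\ne\emptyset$ with the same proof, provided that the dual stationarity condition includes all $i\in I$. In [1], it includes only $i\in I(y)$.

## 6. Conclusions

At a point without active inequalities, BCQ for all convexifications is equivalent to a local error bound together with a finite flat polyhedral decomposition (Theorem 2). With active inequalities, the necessary conditions remain valid on closed cones of strictly decreasing directions (Theorem 1). Theorems 3 and 4 show that these obstructions belong to the feasible set and cannot be removed by changing its description. For equality constraints, the zero duality gap property can instead be obtained from the decomposition of the objective (Theorem 5).

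Two questions remain open here. (i) Which closed sets have a description by DC inequalities and equalities that satisfies the full BCQ everywhere? Example 3 and Theorem 4 bound this class from the two sides. (ii) In view of Remark 2, which additional assumptions restore Theorem 2 in Banach spaces?
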